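# Nearby Eigenvalues Explain the Logarithmic Loss in Multiway Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph whose $k$-th Laplacian eigenvalue is $\lambda_k$ contains $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, and the logarithm is necessary in the worst case. Lee, Oveis Gharan and Trevisan removed it for $k/2$ sets when $\lambda_{2k}/\lambda_k\gtrsim\log^2k$. We show that any fixed ratio above $2$ suffices, and that no fixed ratio below $2$ does in the general form of our theorem. The gap need not lie between consecutive eigenvalues. We then determine how the loss depends on the spectrum. If $s$ further eigenvalues lie within a large absolute constant factor of $\lambda_k$, then for every $j\le k$ there are $j$ disjoint sets of conductance
$$O\Big(\sqrt{\lambda_k\log\big(2+\tfrac{s}{k-j+1}\big)}\Big).$$
Together with the worst-case bound, this is optimal for every $s$ and every $j\ge\max\{2,k/2\}$. The proof uses a dimension count that resembles a principle from the study of directional neural collapse: independent tasks that are linearly decodable from one representation need nearly orthogonal axes. We apply our count to products of eigenvectors.

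## 1 Introduction

Spectral clustering and spectral contrastive learning both represent data by the first $k$ eigenvectors of a similarity graph. Higher-order Cheeger inequalities connect these eigenvectors to the sparse cuts of the graph, but they lose a factor that grows with $k$. Practitioners expect better behavior when the spectrum rises after $\lambda_k$. Such a rise can be gradual, however, with no jump between two consecutive eigenvalues. We study the following question.

> ***How fast must the spectrum rise after $\lambda_k$ for the higher-order Cheeger inequality to hold with a constant independent of $k$?***

Let $\rho(j)$ be the smallest achievable maximum conductance of $j$ disjoint sets. Lee, Oveis Gharan and Trevisan (2014, Thm. 1.3) proved that
$$\lambda_{4k}\ge C(\log k)^2\lambda_{2k}\quad\Longrightarrow\quad\rho(k)=O(\sqrt{\lambda_{2k}}).\tag{1}$$
The conclusion is free of $k$, but the hypothesis is not. It excludes, for example, every fixed power-law spectrum once $k$ is large. Their theorem leaves open whether a constant ratio suffices, and we know of no improvement to its hypothesis.

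Our argument has a parallel in representation learning. Luthra, Salunkhe and Galanti (2026) show that few-shot transfer is governed by variance along a task's decision axis, even when total variance is large. They also show that independent tasks with small decision-axis variance have nearly orthogonal axes. A representation of limited dimension therefore supports only a limited number of independent tasks.

Our proof uses a similar dimension count. Normalized products of low eigenvectors are smooth on the graph, so they are linearly decodable from a slightly larger eigenspace. If that eigenspace is small, the products must interfere with one another. We turn this interference into localized functions, and then into sparse cuts. The number of eigenvalues far above $\lambda_k$ plays no role.

### 1.1 Contributions

- **A constant gap across a range of indices suffices.** In (1), the factor $C(\log k)^2$ can be replaced by any constant above $2$. Allowing the gap to be spread over $M$ times as many indices costs only $O(\sqrt{\log (2M)})$ (Theorem 4.1).

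- **Only the eigenvalues just above $\lambda_k$ matter.** For any number of sets $j\le k$, including $j=k$, the loss is controlled by the number of such eigenvalues divided by $k-j+1$ (Theorem 4.2). Matching examples show that this dependence is optimal (Proposition 4.4).

- **Linear-probe guarantees without a factor in the embedding dimension.** Under constant-factor spectral growth, the probe error and decision-axis variance of a spectral representation obey bounds with no $\log k$ (Corollary 4.6).

## 2 Related Work

**Higher-order Cheeger inequalities.** Lee et al. (2014) proved $\lambda_k/2\le\rho(k)\le O(k^2)\sqrt{\lambda_k}$ and $\rho(k)=O(\sqrt{\lambda_{2k}\log k})$. Louis et al. (2012) independently proved the second bound with $\lambda_{Ck}$. Li (2026) recently obtained the sharp same-index inequality
$$\rho(k)\le C\sqrt{\lambda_k\log(k+1)}.\tag{2}$$
Lee et al. also remove the logarithm from their bound with $\lambda_{2k}$ for graphs excluding a fixed minor. Our hypotheses concern only the spectrum.

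**Gaps in the spectrum.** Kwok et al. (2013) proved $\rho(2)=O(\ell)\lambda_2/\sqrt{\lambda_\ell}$. Their multiway extensions for general graphs retain factors growing with $k$. Peng, Sun and Zanetti (2017) and Sinop (2016) assume a gap between $\lambda_{k+1}$ and $\rho(k)$, which presupposes the sparse sets. Oveis Gharan and Trevisan (2014) ask whether a constant gap between consecutive eigenvalues yields a partition into expanders. That question has a stronger hypothesis and a stronger conclusion than ours, and we do not address it.

**Techniques we build on.** The tensor-power calculation is in the style of Welch (1974). Radial projection and dimension reduction follow Lee et al. (2014), and we use the random partitions of Charikar et al. (1998). The heat-flow step adapts Arora, Barak and Steurer (2015). They start the flow from point masses, which introduces the number of vertices. We start it from quadratic features. Trimming by minimum cuts is related to Andersen and Lang (2008). Our peeling procedure borrows from Li (2026) the combination of minimum-cut improvement, adaptive projection and local eigenvalues, and we give a self-contained version. The main new steps are localization from an eigenvalue count (Lemma A.1) and the removal of completed clusters from that count (Lemma A.8).

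## 3 Problem Setup

Let $G$ be a finite graph on $V$ with symmetric weights $w\ge0$, loops allowed, and degrees $d(x)=\sum_yw(x,y)>0$. Write
$$\int_Ag=\sum_{x\in A}d(x)g(x),\qquad \langle f,g\rangle=\int_V fg,\qquad \mathrm{vol}(A)=\int_A1.$$
The associated norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. The symbol $\sum_{xy}$ denotes a sum over unordered pairs of distinct vertices. Define
$$\mathcal E(f)=\sum_{xy}w(x,y)(f(x)-f(y))^2,\qquad \mathrm{TV}(f)=\sum_{xy}w(x,y)|f(x)-f(y)|.$$
The normalized Laplacian is the self-adjoint operator $L$ with $\langle f,Lf\rangle=\mathcal E(f)$. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$.

**Sparse cuts.** Let $w(A,B)$ be the weight between disjoint sets $A$ and $B$, and let $\mathrm{cut}(A)=w(A,V\setminus A)$. The conductance of a nonempty set is $\phi(A)=\mathrm{cut}(A)/\mathrm{vol}(A)$, and
$$\rho(j)=\min_{A_1,\dots,A_j\text{ disjoint, nonempty}}\ \max_i\phi(A_i).$$

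**The gap condition.** For $1\le k\le|V|$, an integer $\ell\ge k$ and $\Gamma>1$, our hypothesis is
$$\text{at most }\ell\text{ eigenvalues of }L\text{ are smaller than }\Gamma\lambda_k.\tag{G}$$
When $\ell<|V|$, this says $\lambda_{\ell+1}\ge\Gamma\lambda_k$. Every graph satisfies (G) for some $\ell$, so our results give inequalities for all graphs.

## 4 Theoretical Analysis

### 4.1 Background

Let $U$ be an $r$-dimensional space of functions on which $\mathcal E(f)\le\lambda\|f\|^2$. An orthonormal basis of $U$ gives an embedding $F:V\to\mathbb R^r$. Write $F(x)=R(x)u_x$, where $R(x)=|F(x)|$ and $u_x$ is a unit vector, chosen arbitrarily if $R(x)=0$. Define the mass and correlation by
$$m(x)=d(x)R(x)^2,\qquad c(x,y)=u_x\cdot u_y.$$
Orthonormality and the energy bound give, for all $z\in\mathbb R^r$,
$$m(V)=r,\qquad\sum_ym(y)(u_y\cdot z)^2=|z|^2,\qquad\sum_{xy}w(x,y)|F(x)-F(y)|^2\le\lambda r.\tag{3}$$

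The standard argument partitions the directions $u_x$ into cells of bounded mass. Starting from total mass $k$, this costs $\sqrt{\log k}$ in conductance. We first pass to a region whose mass is controlled by the eigenvalue count, and partition only that region.

### 4.2 Results

**Theorem 4.1 (Any gap above two).** *For every $\Gamma>2$ there is a constant $C_\Gamma$ such that (G) implies, for all $1\le j\le k$,*
$$\rho(j)\le C_\Gamma\sqrt{\lambda_k\log\Big(2+\frac{\ell}{k-j+1}\Big)}.$$

In particular, $\lambda_{4k}\ge2.01\,\lambda_{2k}$ implies $\rho(k)=O(\sqrt{\lambda_{2k}})$, which answers the question left by (1).

The theorem also covers power laws. Suppose $a\,i^{2/q}\le\lambda_i\le b\,i^{2/q}$ for $i\ge k$, where $0<a\le b$ and $q\ge1$. Then at most $(3b/a)^{q/2}k$ eigenvalues lie below $3\lambda_k$, so
$$\rho(\lceil k/2\rceil)=O\big(\sqrt{q\lambda_k\log(3b/a)}\big).$$
The spectral dimension $q$ replaces $\log k$, with no geometric assumption on the graph.

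With a larger constant gap, the first $k$ eigenvalues can be removed from the count.

**Theorem 4.2 (Only nearby eigenvalues matter).** *There are absolute constants $\Gamma_0$ and $C$ such that (G) with $\Gamma=\Gamma_0$ implies, for all $1\le j\le k$,*
$$\rho(j)\le C\sqrt{\lambda_k\log\Big(2+\frac{\ell-k}{k-j+1}\Big)}.$$

For $j=k$, this replaces $\log (k+1)$ in (2) by $\log(2+s)$, where $s$ counts the indices $i>k$ with $\lambda_i<\Gamma_0\lambda_k$. Giving up $s$ of the $k$ sets removes the logarithm altogether. When $\ell$ is much larger than $k$, it can instead be removed at a polynomial cost in the number of sets.

**Proposition 4.3.** *Under (G) with $\Gamma>2$, there are at least $c_\Gamma k(k/\ell)^4$ disjoint sets of conductance at most $C_\Gamma\sqrt{\lambda_k}$, where $c_\Gamma>0$.*

**Optimality of the bounds.** The next result shows that the smaller of (2) and Theorem 4.2 has the correct order whenever $j\ge\max\{2,k/2\}$.

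**Proposition 4.4.** *(a) Fix $\Gamma\ge2$. There is $c_\Gamma>0$ such that, for all integers $2\le j\le k\le2j$ and $\ell\ge k$, some graph satisfies (G), has $\lambda_k>0$, and has*
$$\rho(j)\ge c_\Gamma\sqrt{\lambda_k\log\Big(2+\min\Big\{k,\frac{\ell-k}{k-j+1}\Big\}\Big)}.$$
*(b) The conclusion of Theorem 4.1 fails for every fixed $\Gamma\in(1,2)$.*

Our value of $\Gamma_0$ is large and has not been optimized. We do not know whether Theorem 4.2 holds for every $\Gamma>2$.

### 4.3 Interference from a small eigenspace

To see the mechanism, imagine that the coordinates of $F$ were independent and centered. Their pairwise products would form about $r^2/2$ orthogonal tasks, each with about twice the energy. A gap above $2$ makes a constant fraction of their variance decodable from the first $\ell$ eigenvectors. This is impossible when $\ell\ll r^2$.

The following lemma makes the count precise without any independence assumption. It allows a potential $W:V\to[0,\infty)$, which we later use to avoid regions already clustered. Write $\mathcal E_W(f)=\mathcal E(f)+\int Wf^2$. For an integer $p\ge1$, let $K_p$ be the operator with kernel
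$$K_p(x,y)=R(x)R(y)c(x,y)^p,\qquad (K_pf)(x)=\int K_p(x,\cdot)f.$$
Its Hilbert–Schmidt norm measures interference among the degree-$p$ features. By (3),
$$\|K_p\|_{\rm HS}^2=\sum_{x,y}m(x)m(y)c(x,y)^{2p}\le r.\tag{4}$$

**Lemma 4.5 (Forced interference).** *Let $\Lambda,\gamma>0$. Suppose $L+W$ has at most $D$ eigenvalues below $\Lambda$, and let $\Pi$ project onto their eigenspaces. If*
$$p\lambda r+\int WR^2\le(1-\gamma)\Lambda r,\tag{5}$$
*then $\|\Pi K_p\|_{\rm HS}^2\ge\gamma^2r^2/D$.*

For $p=2$, the columns of $K_p$ are nonnegative. Heat flow preserves this positivity, which lets us threshold them into a smooth function supported on mass $\mathrm{poly}(D/r)$. When $D\approx r$ and $p$ is large, the lemma says that most of the embedding concentrates near separate axes. These two consequences drive Theorems 4.1 and 4.2.

### 4.4 Consequence for spectral representations

Normalize $\sum_{x,y}w(x,y)=1$, and view $w$ as the law of a positive pair in contrastive learning. HaoChen et al. (2021) bound the linear-probe error of the spectral representation through a higher-order Cheeger inequality, which contributes a factor $\log k$. Spectral growth removes this factor from that argument.

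**Corollary 4.6.** *Suppose at most $Mk$ eigenvalues lie below $3\lambda_k$, where $M\ge1$ is an integer, and $\rho(\lceil k/2\rceil)>0$. Let $Y:V\to\{\pm1\}$ disagree on a positive pair with probability $\alpha$. The projection $f$ of $Y$ onto the first $k$ eigenvectors satisfies*
$$\Pr_{x\sim d}\big(\operatorname{sign}f(x)\ne Y(x)\big)\le\xi:=\|Y-f\|^2\le\frac{C\alpha\log(2M)}{\rho(\lceil k/2\rceil)^2}.$$
*If $Y$ is balanced and $\xi<1$, the average within-class variance along the decision axis, divided by the squared distance between the class means, equals $\xi/(4(1-\xi))$.*

The last ratio is the directional class-distance-normalized variance of Luthra, Salunkhe and Galanti (2026). Related projection formulas appear in Luthra, Bryant, Zhu and Galanti (2026).

## Impact Statement

This paper proves inequalities about graphs and reports no experiments. The results may inform the choice of embedding dimension in spectral methods, although the constants are not intended for numerical use.

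## References

- R. Andersen and K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.
- S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 2015.
- M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- J. Z. HaoChen, C. Wei, A. Gaidon and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality. *STOC*, 2013.
- J. R. Lee, S. Oveis Gharan and L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 2014. Theorem numbers follow arXiv:1111.1055.
- Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.
- A. Louis, P. Raghavendra, P. Tetali and S. Vempala. Many sparse cuts via higher eigenvalues. *STOC*, 2012.
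- A. Luthra, L. Bryant, T. Zhu and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
- A. Luthra, Y. Salunkhe and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Oveis Gharan and L. Trevisan. Partitioning into expanders. *SODA*, 2014.
- R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: Spectral clustering works! *SIAM J. Comput.*, 2017.
- A. K. Sinop. How to round subspaces: A new spectral clustering algorithm. *SODA*, 2016.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

## A Proofs

If $\lambda_k=0$, the graph has at least $k$ components and the conductance bounds are immediate. We therefore assume $\lambda=\lambda_k>0$. The upper bounds use two published results.

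- **Cheeger's inequality.** A weighted graph with at least two vertices, loops allowed, has a nonempty set of at most half the volume with conductance at most $\sqrt{2\lambda_2}$.
- **Euclidean random partitions** (Charikar et al., 1998; see Lee et al., 2014, Thm. 2.4). For $\Delta>0$, every finite subset of $\mathbb R^h$ has a random partition into cells of diameter at most $\Delta$ that separates $z,z'$ with probability at most $C\sqrt h\,|z-z'|/\Delta$.

We use the notation of Section 4.1. Cauchy–Schwarz and (3) give
$$\sum_{xy}w(x,y)|F(x)-F(y)|\big(R(x)+R(y)\big)\le\sqrt{2\lambda}\,r.\tag{6}$$
The same calculation gives $\mathrm{TV}(\psi^2)\le\sqrt{2\mathcal E(\psi)}\,\|\psi\|$ for every $\psi$. We also use the identity
$$|F(x)-F(y)|^2=(R(x)-R(y))^2+R(x)R(y)|u_x-u_y|^2.\tag{7}$$

### A.1 From interference to localization

*Proof of Lemma 4.5.* Put $F_p(x)=R(x)u_x^{\otimes p}$. Since $1-c^p\le p(1-c)$ on $[-1,1]$,
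$$|F_p(x)-F_p(y)|^2=(R(x)-R(y))^2+2R(x)R(y)(1-c(x,y)^p)\le p|F(x)-F(y)|^2.$$
The coordinate functions $z_a$ of $F_p$ therefore satisfy $\sum_a\|z_a\|^2=r$ and, by (5), $\sum_a\mathcal E_W(z_a)\le(1-\gamma)\Lambda r$. Hence $\sum_a\|(I-\Pi)z_a\|^2\le(1-\gamma)r$. Since $K_p(x,y)=\sum_az_a(x)z_a(y)$,
$$\gamma r\le\sum_a\|\Pi z_a\|^2=\operatorname{tr}(\Pi K_p)\le\sqrt D\,\|\Pi K_p\|_{\rm HS}.\qquad\square$$

**Lemma A.1 (Localization).** *Assume the hypotheses of Lemma 4.5 with $p=2$, and put $\kappa=2+D/(\gamma^2r)$. There is $\psi\ge0$ with*
$$\|\psi\|=1,\qquad\mathcal E_W(\psi)\le10\Lambda,\qquad m(\operatorname{supp}\psi)\le256\kappa^4.$$

*Proof.* Let $H=L+W$. It is positive semidefinite with nonpositive off-diagonal entries. Thus $e^{-\tau H}$ preserves nonnegativity and increases neither $\|\cdot\|$ nor $\mathcal E_W$.

Put $q_y(x)=R(x)c(x,y)^2$. By (3), $\|q_y\|\le1$ and $\sum_ym(y)q_y=R$.

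**Smoothing.** Define
$$Z(\tau)=\sum_ym(y)\|e^{-\tau H}q_y\|^2=\|e^{-\tau H}K_2\|_{\rm HS}^2.$$
By (4) and Lemma 4.5, $Z(0)\le r$ and $Z(\tau)\ge e^{-2\tau\Lambda}r/\kappa$. Fix $\tau=(\log\kappa)/(2\Lambda)$, and write $Z=Z(\tau)$ and $h_y=e^{-\tau H}q_y\ge0$. Then $Z\ge r/\kappa^2$.

A nonnegative combination of exponentials is log-convex, so
$$-\frac{Z'(\tau)}{Z}\le\frac1\tau\log\frac{Z(0)}{Z}\le4\Lambda.$$
Consequently $\sum_ym(y)\mathcal E_W(h_y)=-Z'(\tau)/2\le2\Lambda Z$.

**Thresholding.** Let $b=R+e^{-\tau H}R$. By (3), (5) and (7), $\mathcal E_W(R)\le\Lambda r$. Hence
$$b\ge R,\qquad b\ge\sum_ym(y)h_y,\qquad\|b\|^2\le4r,\qquad\mathcal E(b)\le4\Lambda r.$$
Set $\theta=1/(16\kappa^2)$ and $\psi_y=(h_y-\theta b)_+$. Since $\psi_y^2\ge h_y^2-2\theta bh_y$,
$$\sum_ym(y)\|\psi_y\|^2\ge Z-8\theta r\ge Z/2.$$

**Energy.** For each $x$, Markov's inequality gives $m\{y:\psi_y(x)>0\}\le1/\theta$. This set is empty if $b(x)=0$. On any edge, the indices $y$ for which $\psi_y$ changes therefore have mass at most $2/\theta$. Using also $\psi_y\le h_y$ for the potential term,
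$$\sum_ym(y)\mathcal E_W(\psi_y)\le2\sum_ym(y)\mathcal E_W(h_y)+4\theta\,\mathcal E(b)\le4\Lambda Z+16\theta\Lambda r\le5\Lambda Z.$$

**Conclusion.** Some nonzero $\psi_y$ satisfies $\mathcal E_W(\psi_y)\le10\Lambda\|\psi_y\|^2$. On its support, $\theta R\le h_y$. The support thus has mass at most $\|h_y\|^2/\theta^2\le256\kappa^4$. Normalize this function. $\square$

### A.2 Sets described by one direction

Fix $\varepsilon\in(0,1/2]$. Call $A\subseteq V$ **thin** if some unit vector $u$, its *axis*, satisfies
$$\int_A\big(R^2-(F\cdot u)^2\big)\le\varepsilon.$$
Subsets of thin sets are thin.

**Lemma A.2.** *If $m(A)\le N$, there is a random partition of $A$ such that each $x\in A$ lies in a thin cell with probability at least $1/2$, and any $x,y\in A$ are separated with probability at most $C_\varepsilon\sqrt{\log(2+N)}\,|u_x-u_y|$.*

*Proof.* Put $\delta^2=\varepsilon/3$ and $h=\lceil4\log(2+2N/\delta^2)\rceil$. Let $B$ be an $h\times r$ matrix with independent $N(0,1/h)$ entries. For $z\ne0$ we have $\mathbb E|Bz|\le|z|$, and the chi-square Chernoff bound gives
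$$\Pr(|Bz|\le|z|/2)\le(e^{3/4}/4)^{h/2}\le e^{-h/4}.$$
Apply the Euclidean random partition to the points $Bu_x$, $x\in A$, with $\Delta=\delta/2$. This gives the separation bound.

Fix $x$, and call $y$ *far* if $|u_y-u_x|>\delta$. The expected far mass in the cell of $x$ is at most $Ne^{-h/4}\le\delta^2/2$. With probability at least $1/2$, it is at most $\delta^2$.

Every other $y$ has $1-c(x,y)^2\le\delta^2$. By (3), these vertices have total mass at most $2$. On the event above, the cell's mass orthogonal to $u_x$ is therefore at most $\delta^2+2\delta^2=\varepsilon$. $\square$

The second construction is useful when (4) is nearly an equality. Let $f_y=F\cdot u_y$, a unit function in $U$, and define
$$g_y=\min\Big\{f_y^2,\ \frac4\varepsilon\big(f_y^2-(1-\varepsilon/2)R^2\big)_+\Big\}.$$

**Lemma A.3.** *Each $g_y$ has thin support, and $\sum_ym(y)g_y\le R^2$. For every integer $p\ge1$,*
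$$\sum_ym(y)\int g_y\ge\|K_p\|_{\rm HS}^2-(1-\varepsilon/4)^{p-1}r,\qquad\sum_ym(y)\mathrm{TV}(g_y)\le\frac{20}\varepsilon\sqrt{2\lambda}\,r.$$

*Proof.* If $g_y(x)>0$, then $c(x,y)^2>1-\varepsilon/2$. By (3), both $\{x:g_y(x)>0\}$ and $\{y:g_y(x)>0\}$ have mass at most $2$. In particular, the support of $g_y$ is thin with axis $u_y$. Also $\sum_ym(y)g_y\le\sum_ym(y)f_y^2=R^2$.

When $c(x,y)^2\ge1-\varepsilon/4$, we have $g_y(x)=R(x)^2c(x,y)^2\ge R(x)^2c(x,y)^{2p}$. The remaining pairs contribute at most $(1-\varepsilon/4)^{p-1}r$ to (4). This proves the first displayed bound.

For an edge $xx'$, put $\Delta=|F(x)-F(x')|(R(x)+R(x'))$. Then $|R(x)^2-R(x')^2|\le\Delta$. By Cauchy–Schwarz and (3), also $\sum_ym(y)|f_y(x)^2-f_y(x')^2|\le\Delta$. The indices $y$ for which $g_y$ is nonzero at either endpoint have mass at most $4$. Therefore
$$\sum_ym(y)|g_y(x)-g_y(x')|\le\frac4\varepsilon(\Delta+4\Delta).$$
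Sum over edges and apply (6). $\square$

### A.3 Peeling off sparse sets

Fix $\Phi>0$. Call $S$ **trimmed** if
$$w(A,V\setminus S)\le w(A,S\setminus A)+\Phi\,\mathrm{vol}(A)\qquad\text{for all }A\subseteq S.\tag{8}$$
Taking $A=S$ shows that a nonempty trimmed set has conductance at most $\Phi$.

**Lemma A.4.** *Let $T$ be a union of disjoint trimmed sets, and let $g\ge0$. There is a trimmed set $S\subseteq\operatorname{supp}g\setminus T$ with*
$$\int_Sg\ \ge\ \mathrm{val}(g):=\int g-2\int_Tg-\frac2\Phi\mathrm{TV}(g).$$

*Proof.* For each trimmed part $S_i$ of $T$, apply (8) to $S_i\cap\{g>a\}$ and integrate over $a>0$. Summing over $i$ gives
$$\sum_{x\in T}w(x,V\setminus T)g(x)\le\mathrm{TV}(g)+\Phi\int_Tg.$$
Put $g'=g1_{V\setminus T}$. On an edge from $x\in T$ to $y\notin T$, we have $g(y)\le g(x)+|g(x)-g(y)|$. Hence $\mathrm{TV}(g')\le2\mathrm{TV}(g)+\Phi\int_Tg$.

Let $S$ maximize $\Phi\,\mathrm{vol}(S)-\mathrm{cut}(S)$ over subsets of $\operatorname{supp}g'$. Comparing $S$ with $S\setminus A$ gives (8). For $X=\{g'>a\}$, comparing $S$ with $S\cup X$ gives
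$$\Phi\,\mathrm{vol}(X\setminus S)\le\mathrm{cut}(S\cup X)-\mathrm{cut}(S)\le\mathrm{cut}(X).$$
Integrating over $a>0$ yields $\int_Sg\ge\int g'-\mathrm{TV}(g')/\Phi\ge\mathrm{val}(g)$. $\square$

Let $\mathcal E_S$ be the energy on edges inside $S$. Call $S$ **rigid** if $\int_Sf^2\le2\Phi^{-2}\mathcal E_S(f)$ whenever $\int_Sf=0$.

**Lemma A.5.** *A trimmed set that is not rigid contains two disjoint nonempty sets of conductance at most $3\Phi$.*

*Proof.* Add loops to the graph induced on $S$ to restore the original degrees. Its second eigenvalue is below $\Phi^2/2$. Cheeger's inequality splits $S$ into nonempty sets $A,A'$ with $w(A,A')\le\Phi\min\{\mathrm{vol}(A),\mathrm{vol}(A')\}$. By (8), $\mathrm{cut}(A)\le2w(A,A')+\Phi\,\mathrm{vol}(A)\le3\Phi\,\mathrm{vol}(A)$. The same holds for $A'$. $\square$

**The procedure.** Assume $\Phi^2\ge2\lambda/\varepsilon$, and let $U_0$ be the span of the first $k$ eigenvectors. After $t$ steps we have disjoint nonempty trimmed sets $S_1,\dots,S_t$, with union $T$, and a subspace $U_t\subseteq U_0$ of dimension $r=k-t$. The quantities $F,R,m$ and the notion of thinness refer to the current space $U_t$.

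A step chooses a nonempty set $S_{t+1}\subseteq V\setminus T$ that is trimmed and thin. It then passes to a subspace $U_{t+1}\subset U_t$ of codimension one:

- If $S_{t+1}$ is rigid, choose $U_{t+1}$ so that all its functions have mean zero on $S_{t+1}$.
- Otherwise, take the orthogonal complement of $F\cdot u$ in $U_t$, where $u$ is an axis of $S_{t+1}$.

Let $t'$ count the sets that are not rigid, and stop once $t+t'\ge j$. At that point Lemma A.5 gives $\rho(j)\le3\Phi$. It remains to show that a step is always available before stopping.

**Lemma A.6.** *Before the procedure stops, $r\ge k-j+1$ and $m(T)\le2\varepsilon r$.*

*Proof.* Since $t+t'\le j-1$, we have $r\ge k-j+1+t'$.

Every $f\in U_t$ has mean zero on every rigid $S_i$. Sum the rigidity inequality over these sets and over an orthonormal basis of $U_t$. This bounds their total mass by $2\lambda r/\Phi^2\le\varepsilon r$.

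Passing to a subspace replaces the embedding by an orthogonal projection of it. Each remaining $S_i$ was thin when chosen, and its axis was projected out. Its current mass is therefore at most $\varepsilon$. There are $t'\le r$ such sets. $\square$

**Proposition A.7 (Existence of a step).** *Let $0<\gamma<1/3$ and $\varepsilon\le\gamma/160$. Consider a state before stopping. Suppose that $W_0\ge0$, that $L+W_0$ has at most $D$ eigenvalues below $\Lambda$, and that*
$$2\lambda r+\int W_0R^2\le(1-3\gamma)\Lambda r.$$
*A step is available whenever $\Phi\ge C_{\varepsilon,\gamma}\sqrt{\Lambda\log(2+D/r)}$.*

*Proof.* **Choice of potential.** Define
$$\omega(x)=\frac1{d(x)}\sum_{y:R(y)\ge R(x)}w(x,y)|u_x-u_y|.$$
When $R(y)\ge R(x)$, identity (7) gives $R(x)|u_x-u_y|\le|F(x)-F(y)|$. So $\int\omega R^2\le\sqrt{2\lambda}\,r$ by (6). Set
$$W=W_0+\gamma\Lambda\Big(\frac{1_T}{2\varepsilon}+\frac{\omega}{\sqrt{2\lambda}}\Big).$$
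By Lemma A.6, condition (5) holds with $p=2$. Since $W\ge W_0$, the operator $L+W$ has at most $D$ eigenvalues below $\Lambda$.

Take $\psi$ from Lemma A.1 and put $g=\psi^2$. Its support has mass at most $N=256(2+D/(\gamma^2r))^4$, and
$$\int g=1,\qquad\int_Tg\le\frac{20\varepsilon}\gamma\le\frac18,\qquad\int\omega g\le\frac{10\sqrt{2\lambda}}\gamma,\qquad\mathrm{TV}(g)\le\sqrt{20\Lambda}.$$

**Rounding.** Partition $\operatorname{supp}g$ by Lemma A.2. Summing over its cells $A$,
$$\sum_A\mathrm{TV}(g1_A)=\mathrm{TV}(g)+2\sum_{xy\text{ in different cells}}w(x,y)\min\{g(x),g(y)\}.$$
Charge each edge to an endpoint with smaller $R$. Since $\lambda\le\Lambda$, this gives
$$\mathbb E\sum_A\mathrm{TV}(g1_A)\le\mathrm{TV}(g)+2C_\varepsilon\sqrt{\log(2+N)}\int\omega g\le C'_{\varepsilon,\gamma}\sqrt{\Lambda\log(2+D/r)}.$$
Take $C_{\varepsilon,\gamma}=16C'_{\varepsilon,\gamma}$. Then
$$\mathbb E\sum_{A\text{ thin}}\mathrm{val}(g1_A)\ge\frac12-\frac14-\frac18>0.$$
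Some thin cell thus has positive value. Lemma A.4 gives a nonempty trimmed subset of that cell, disjoint from $T$. $\square$

### A.4 Gaps above two

*Proof of Theorem 4.1.* Take
$$\gamma=\frac{1-2/\Gamma}3,\qquad\varepsilon=\frac\gamma{160},\qquad W_0=0,\qquad\Lambda=\Gamma\lambda,\qquad D=\ell.$$
Then $2\lambda=(1-3\gamma)\Lambda$, and Lemma A.6 gives $D/r\le\ell/(k-j+1)$. Let $\Phi$ be a sufficiently large multiple, depending only on $\Gamma$, of $\sqrt{\lambda\log(2+\ell/(k-j+1))}$. Proposition A.7 supplies every step, so $\rho(j)\le3\Phi$. $\square$

*Proof of Proposition 4.3.* Use the same $\gamma,\varepsilon,\Lambda,D$. Keep $U=U_0$ throughout, and set $\Phi=4\sqrt{20\Lambda}$. Let $T$ be the union of the trimmed sets found so far.

While $m(T)\le2\varepsilon k$, apply Lemma A.1 with $W=\gamma\Lambda1_T/(2\varepsilon)$. The resulting function has $\int_T\psi^2\le1/8$ and $\mathrm{TV}(\psi^2)\le\Phi/4$, so $\mathrm{val}(\psi^2)\ge1/4$. Lemma A.4 gives a new nonempty trimmed set of mass at most $N=256(2+\ell/(\gamma^2k))^4$. We therefore obtain at least $2\varepsilon k/N\ge c_\Gamma k(k/\ell)^4$ sets. $\square$

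### A.5 Removing completed clusters from the count

Call $S$ **heavy** if $\int_Sf^2\ge0.99$ for some unit function $f\in U_0$.

**Lemma A.8.** *Assume (G) with $\Gamma\ge100$, and put $\Lambda_0=\Gamma\lambda$. If $T$ contains $t_0$ disjoint heavy sets, then $L+\Lambda_01_T$ has at most $\ell-t_0$ eigenvalues below $\Lambda_0/20$.*

*Proof.* Let $P$ project onto the eigenspaces of $L$ below $\Lambda_0$. The operator $J=\Lambda_0(L+\Lambda_0)^{-1}$ is self-adjoint, has nonnegative entries, and fixes constants. Hence $Q(f)=\langle f,(I-J)f\rangle$ is the energy form of a weighted graph on $V$. By the spectral theorem,
$$\tfrac12\|(I-P)f\|^2\le Q(f)\le\min\{\|f\|^2,\mathcal E(f)/\Lambda_0\}.$$

**A subspace supported on $T$.** Let $f_i$ witness that $S_i$ is heavy, and put $v_i=f_i1_{S_i}$. Then
$$\sqrt{Q(v_i)}\le\sqrt{Q(f_i)}+\|f_i-v_i\|\le0.2,$$
so $Q(v_i)\le0.05\|v_i\|^2$. Each edge meets at most two of the disjoint supports. Thus $Q(v)\le0.1\|v\|^2$ on $\mathcal V=\operatorname{span}\{v_i\}$. It follows that $\|Pv\|\ge\|v\|/2$ on $\mathcal V$. The space $\mathcal X=P\mathcal V\oplus\ker P$ therefore has codimension at most $\ell-t_0$.

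**A lower bound on $\mathcal X$.** Write $f=Pv+f'$ with $v\in\mathcal V$ and $Pf'=0$. Define $\sigma\ge0$ by $\sigma^2\Lambda_0=\langle f,(L+\Lambda_01_T)f\rangle$. Then $\|f'\|\le\sigma$ and $\|f1_T\|\le\sigma$. Since $v$ is supported on $T$,
$$\|Pv\|^2=\langle f,v\rangle-\langle f',v\rangle\le2\sigma\|v\|\le4\sigma\|Pv\|.$$
So $\|f\|^2\le17\sigma^2$, and the Rayleigh quotient on $\mathcal X$ is at least $\Lambda_0/17$. The Courant–Fischer theorem completes the proof. $\square$

*Proof of Theorem 4.2.* Let $s=\ell-k$ and $\varepsilon=10^{-4}$. Fix an integer $p\ge2$ with $(1-\varepsilon/4)^{p-1}\le\varepsilon$, and set
$$\Gamma_0=\frac{20p}\varepsilon,\qquad\Lambda=\frac{\Gamma_0\lambda}{20},\qquad\Phi=C_1\sqrt{\lambda\log\Big(2+\frac s{k-j+1}\Big)},$$
where $C_1$ is a sufficiently large absolute constant. Run the peeling procedure, and at each state put $W_0=20\Lambda1_T$. Since $p\lambda=\varepsilon\Lambda$, Lemma A.6 gives
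$$p\lambda r+\int W_0R^2\le41\varepsilon\Lambda r.\tag{9}$$

**First phase: $s\le\varepsilon r$.** We show by induction that every set in this phase can be chosen heavy. If the first $t$ sets are heavy, Lemma A.8 shows that $L+W_0$ has at most $\ell-t=r+s\le(1+\varepsilon)r$ eigenvalues below $\Lambda$. Lemma 4.5 and (9) then give
$$\|K_p\|_{\rm HS}^2\ge\frac{(1-41\varepsilon)^2}{1+\varepsilon}\,r\ge(1-83\varepsilon)r.$$
By Lemmas A.3 and A.6, for $C_1$ large enough,
$$\sum_ym(y)\,\mathrm{val}(g_y)\ge(1-84\varepsilon)r-4\varepsilon r-\frac{40\sqrt{2\lambda}}{\varepsilon\Phi}r\ge(1-89\varepsilon)r.$$
Since $m(V)=r$, some $y$ has $\mathrm{val}(g_y)\ge0.99$. Lemma A.4 gives a trimmed set $S\subseteq\operatorname{supp}g_y\setminus T$ with $\int_Sf_y^2\ge\int_Sg_y\ge0.99$. This set is nonempty, thin and heavy, so it is a valid next step.

**Second phase: $s>\varepsilon r$.** Suppose the procedure reaches this phase before stopping, and let $r_*$ be the dimension when it begins. At that state and all later ones, $T$ contains $k-r_*$ disjoint heavy sets. By Lemma A.8, the number of eigenvalues of $L+W_0$ below $\Lambda$ is at most
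$$D=r_*+s\le(1+1/\varepsilon)s.$$
Lemma A.6 gives $D/r\le(1+1/\varepsilon)s/(k-j+1)$. By (9), Proposition A.7 applies with $\gamma=1/4$. For $C_1$ large enough, it supplies every remaining step. Hence $\rho(j)\le3\Phi$. $\square$

### A.6 Spectral representations

*Proof of Corollary 4.6.* Theorem 4.1 with $\Gamma=3$, $\ell=Mk$ and $j=\lceil k/2\rceil$ gives $\rho(j)^2\le C\lambda_k\log(2M)$. In particular, $\lambda_k>0$. Since $\mathcal E(Y)=2\alpha$, we have $\xi\le2\alpha/\lambda_k$. Every sign error has $(f-Y)^2\ge1$, which proves the first claim.

Now let $Y$ be balanced. Constants lie in $U_0$, so $\int f=0$. The difference of the class means is $2\int YF$, and the coordinate along this axis is $f/\|f\|$. This coordinate has second moment $1$ and class means $\pm\|f\|$. As $\|f\|^2=1-\xi$, its average within-class variance is $\xi$ and the squared distance between the means is $4(1-\xi)$. $\square$

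## B Optimality of the Logarithm and of the Ratio Two

We use the noisy hypercube, as Lee et al. (2014) did for the worst-case bound. Let $h$ be large and put $\eta=1/\log h$. On $\{\pm1\}^h$, let $w(x,y)$ be the probability of reaching $y$ from $x$ when each coordinate is independently resampled with probability $\eta$. The Laplacian eigenvalues are $1-(1-\eta)^a$, with multiplicity $\binom ha$, for $0\le a\le h$.

By the small-set expansion theorem (O'Donnell, 2014, Section 9.5), one step from a uniform point of a set of density $\beta$ stays in that set with probability at most $\beta^{\eta/(2-\eta)}$. Sets of density at most $h^{-1/2}$ therefore have conductance at least $1-e^{-1/4}>1/5$. Thus
$$\text{the cube contains fewer than }\sqrt h\text{ disjoint sets of conductance at most }1/5.\tag{10}$$

*Proof of Proposition 4.4(a).* Put $q=k-j+1$ and $B=\min\{k,(\ell-k)/q\}$.

If $B$ is below a constant depending on $\Gamma$, take the complete graph on $k$ vertices. It satisfies (G), has $0<\lambda_k\le2$, and has $\rho(j)\ge1/2$.

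Otherwise, set $a=\lceil2\Gamma\rceil$ and $h=\lfloor B^{1/a}\rfloor-1$. We may assume that $h$ is large and $a\eta\le1$. Then $1-(1-\eta)^a\ge a\eta/2\ge\Gamma\eta$. Each cube therefore has at most $(h+1)^a\le B$ eigenvalues below $\Gamma\eta$. Let
$$t=\Big\lceil\frac q{h+1-\sqrt h}\Big\rceil\le q.$$
Since $q\le k/2+1$ and $h+1\le k^{1/4}$, we have $t(h+1)\le1.1q+h+1\le k$.

Take the disjoint union of $t$ cubes and $k-t(h+1)$ isolated vertices with loops. Exactly $k$ eigenvalues are at most $\eta$, and $\lambda_k=\eta$. At most $k+tB\le\ell$ eigenvalues lie below $\Gamma\eta$, so (G) holds.

A set of conductance at most $1/5$ meets some component in a nonempty set of conductance at most $1/5$. By (10), the number of disjoint such sets is at most
$$k-t(h+1)+t\sqrt h\le k-q=j-1.$$
Hence $\rho(j)>1/5=\frac15\sqrt{\lambda_k\log h}$. Finally, $\log h\ge c_\Gamma\log(2+B)$. $\square$

*Proof of Proposition 4.4(b).* Take one cube, with $k=\ell=h+1$ and $j=\lceil k/2\rceil$. Then $\lambda_{k+1}/\lambda_k=2-\eta\ge\Gamma$ for large $h$, and $\ell/(k-j+1)\le2$. By (10), $\rho(j)/\sqrt{\lambda_k}>\frac15\sqrt{\log h}$, which is unbounded. $\square$
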